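\documentclass[12pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\usepackage{lmodern}
\usepackage{microtype}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\step}[1]{\par\smallskip\noindent{\bf #1}}

\begin{document}

\title{A short proof of the canonical form for polynomial systems
super-linearized with one visible observable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A super-linearization turns a nonlinear control system into an affine one by
adjoining finitely many functions of the state, called observables. Belabbas
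proved that a polynomial system with an equilibrium at the origin and a balanced
super-linearization with one visible observable has a canonical form: after a
linear change of variables, its nonlinear term depends only on variables that
evolve linearly and autonomously. We give a short, self-contained proof, which
uses one comparison of degrees and the product rule, and involves no induction.
A separate argument shows that, with the other hypotheses unchanged, the
super-linearization need not be balanced.
\end{abstract}

\section{Introduction}

Since the work of Koopman~\cite{koopman} and Carleman~\cite{carleman}, nonlinear
dynamics have been studied through their linear action on functions of the
state. In general, infinitely many functions are needed. When finitely many
suffice, and the coordinates are among them, one speaks of a super-linearization.
Finite-dimensional linear models are used to design observers and
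controllers~\cite{levine,brunton}, so it is useful to know which systems have
them.

We study systems
\begin{equation}\label{eq:sys}
\dot x=f(x)+ug(x),\qquad x\in\R^n,\ u\in\R,
\end{equation}
with $f$ and $g$ polynomial. An example is
\begin{equation}\label{eq:ex}
\dot x_1=x_2^2+u,\qquad \dot x_2=x_3,\qquad \dot x_3=0.
\end{equation}
With the observables $p_1=x_2^2$, $p_2=x_2x_3$ and $p_3=x_3^2$, it becomes
$$
\dot x_1=p_1+u,\quad \dot x_2=x_3,\quad \dot x_3=0,\quad
\dot p_1=2p_2,\quad \dot p_2=p_3,\quad \dot p_3=0.
$$
In the terminology of~\cite{visible}, $p_1$ is \emph{visible}, because it enters
the equations for $x$, while $p_2$ and $p_3$ are \emph{hidden}. No hidden
observable has larger degree than $p_1$, and the super-linearization is then
called \emph{balanced}.

The nonlinear term of~\eqref{eq:ex} is a function of the subsystem $(x_2,x_3)$,
which is linear and unaffected by $x_1$ and $u$.
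Belabbas~\cite[Theorem~3]{canonical} showed that, up to a linear change of
variables, every polynomial system with $f(0)=0$ and a balanced
super-linearization with one visible observable is built in this way. His proof
starts from two structure theorems of~\cite{visible}. It establishes a lemma by
induction on homogeneous components, and then proves three families of
identities for iterated Lie derivatives by a simultaneous induction, with an
inner iteration of Lie brackets at each step.

The proof given here avoids these structure theorems and all the inductions. We
take the functions of the state that can be read off affinely from the lifted
trajectory, and we let $V$ be the space of directions in which all of them have
constant derivative. The direction of the control lies in $V$ because the lifted
system is affine. The direction of the nonlinear term lies in $V$ by a comparison
of degrees. The product rule shows that $V$ is invariant under the linear part of
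$f$. A basis adapted to $V$ then gives the canonical form.

The ingredients have precedents. The comparison of degrees, and the commutation
of a constant vector field with a linear one, are both used in~\cite{canonical}.
Spaces of functions closed under Lie derivatives are a standard tool for
immersions~\cite{fliess,levine} and super-linearizations~\cite{sufficient}. The
closest argument to ours is that of Heeg and Worthmann~\cite{heeg}, who start from
the input directions and iteratively produce further directions along which all
observables are affine. This leaves an autonomous subsystem that may be
nonlinear~\cite[Remark~2]{heeg}; see~\cite{shang} for discrete time. Our
observation is that balance allows the direction of the nonlinear term to be
treated as one more input direction, so that a single subspace handles both.
Among other related results, Yin and Chen~\cite[Lemmas~3 and~4]{yin} treat the
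case with no control and no hidden observables, by matching homogeneous terms and
induction, and Ko and Belabbas~\cite{monomial} treat monomial observables.

As a complement, we show that the theorem remains true if the word ``balanced''
is deleted from it. We have not found this statement in the literature. It needs
an additional argument, which plays no part in the short proof.

\section{Preliminaries}

We write $(f,g)$ for the system~\eqref{eq:sys}. The derivative of a scalar or
vector-valued function $\psi$ along a vector field $f$ is
$\cL_f\psi=\frac{\partial\psi}{\partial x}f$. A vector $v\in\R^n$ is identified
with a constant vector field, so that $\cL_v$ is an ordinary directional
derivative. The product rule reads
\begin{equation}\label{eq:product}
\cL_v\cL_f\psi=\cL_f\cL_v\psi+\frac{\partial\psi}{\partial x}\,\cL_vf.
\end{equation}
For a matrix $A$, the operator $\cL_{Ax}$ does not raise the degree of a
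polynomial.

The map $\Pi:\R^{n+m}\to\R^n$ keeps the first $n$ coordinates. Given
$p:\R^n\to\R^m$, we put $\iota(x)=(x,p(x))$. The lifted systems are affine
systems on $\R^{n+m}$,
\begin{equation}\label{eq:lift}
\dot z=A_\ell z+B_\ell u+D_\ell.
\end{equation}

\section{Statement of the main results}

The following notions are those of~\cite{visible,canonical}.

\begin{definition}[Super-linearization]\label{def:super}
The system~\eqref{eq:lift} and a smooth map $p:\R^n\to\R^m$ form a
\emph{super-linearization} of $(f,g)$ if, for every $x_0\in\R^n$ and every
control, the solution $x(t)$ of~\eqref{eq:sys} starting at $x_0$ and the solution
$z(t)$ of~\eqref{eq:lift} starting at $\iota(x_0)$ satisfy
\begin{equation}\label{eq:match}
x(t)=\Pi z(t)
\end{equation}
for all $t\geq0$ at which $x(t)$ exists. The entries of $p$ are the
\emph{observables}.
\end{definition}

We only use constant controls, and for these we call $(x(t),z(t))$ a
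\emph{matched pair}. The definition does not require $z(t)=\iota(x(t))$ for
$t>0$, and we do not assume it.

\begin{definition}[Visible, hidden, balanced]
Let $G$ be the upper right $n\times m$ block of $A_\ell$. The observable $p_j$ is
\emph{visible} if the $j$th column of $G$ is nonzero, and \emph{hidden} if it is
zero. The super-linearization is \emph{balanced} if its observables are
polynomials and the degrees of the hidden ones are at most those of the visible
ones.
\end{definition}

\begin{theorem}[Belabbas~\cite{canonical}]\label{th:canon}
Let $(f,g)$ be a polynomial system with $f(0)=0$ that has a balanced
super-linearization with one visible observable. Then there is an invertible
matrix $P$ such that, in the variables $x'=Px=(x_1',x_2')$, the system is
\begin{equation}\label{eq:canon}
\begin{aligned}
\dot x_1'&=A_{11}'x_1'+A_{12}'x_2'+p'(x_2')+B'u,\\
\dot x_2'&=A_{22}'x_2',
\end{aligned}
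\end{equation}
with constant matrices $A_{ij}'$, a constant vector $B'$ and a polynomial map
$p'$.
\end{theorem}

When $f$ is linear, the block $x_2'$ is allowed to be empty. The complement
announced above is the following.

\begin{theorem}\label{th:unbalanced}
Let $(f,g)$ be a polynomial system with $f(0)=0$ that has a super-linearization
with one visible observable, the hidden observables being arbitrary smooth
functions. Then the conclusion of Theorem~\ref{th:canon} holds.
\end{theorem}

\section{Proof of the main results}

Let $p_1$ be the visible observable and $\bar G\neq0$ the corresponding column of
$G$. Differentiating~\eqref{eq:match} at $t=0$ gives
$f+ug=\Pi(A_\ell\iota+B_\ell u+D_\ell)$. Hence $g$ is a constant vector $B$, and
$f-\bar Gp_1$ is affine. Since $f(0)=0$, we have
\begin{equation}\label{eq:f}
f(x)=Ax+\bar Gq(x),\qquad A:=\frac{\partial f}{\partial x}(0),
\end{equation}
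where $q$ is the polynomial $p_1$ with its constant and linear terms deleted.

\subsection{Proof of Theorem~\ref{th:canon}}

The theorem is the coordinate form of the next statement.

\begin{proposition}\label{prop:V}
Under the hypotheses of Theorem~\ref{th:canon}, there is a subspace
$V\subseteq\R^n$ containing $B$ and $\bar G$ such that $\cL_vq=0$ and $Av\in V$
for all $v\in V$.
\end{proposition}

To prove it, we use the following consequence of Definition~\ref{def:super}.

\begin{lemma}\label{lem:W}
For any super-linearization of $(f,g)$, there is a vector space of functions $W$
with
$$
\{x_1,\ldots,x_n\}\subseteq W\subseteq\Span\{1,x_1,\ldots,x_n,p_1,\ldots,p_m\}
$$
such that, for all $\psi\in W$, the function $\cL_g\psi$ is constant and
$\cL_f\psi\in W$.
\end{lemma}

\begin{proof}
Let $W$ consist of the smooth functions $\psi$ for which there are
$c\in\R^{n+m}$ and $c_0\in\R$ such that
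$$
\psi(x(t))=c^\top z(t)+c_0\quad\text{along all matched pairs.}
$$
The first inclusion is~\eqref{eq:match}, and the second follows by setting $t=0$.
Differentiating in $t$ gives
$$
\cL_f\psi(x(t))+u\,\cL_g\psi(x(t))=c^\top(A_\ell z(t)+D_\ell)+u\,c^\top B_\ell.
$$
At $t=0$, the states $x_0$ and $\iota(x_0)$ do not depend on $u$, so
$\cL_g\psi(x_0)=c^\top B_\ell$ for every $x_0\in\R^n$. The two terms with a
factor $u$ therefore cancel for all $t$, and what remains says that
$\cL_f\psi\in W$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:V}]
If $q=0$, take $V=\R^n$. Otherwise, let
\begin{equation}\label{eq:V}
V:=\{v\in\R^n:\ \cL_v\psi\text{ is constant for every }\psi\in W\}.
\end{equation}
This is a subspace, and it contains $B$ by Lemma~\ref{lem:W}.

\step{The vector $\bar G$ lies in $V$.}
We have $\deg q=\deg p_1\geq2$, so by balance every element of $W$ is a
polynomial of degree at most $\deg q$. For $\psi\in W$, the same bound then holds
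for
$$
q\,\cL_{\bar G}\psi=\cL_f\psi-\cL_{Ax}\psi .
$$
Degrees add under multiplication, so $\cL_{\bar G}\psi$ is constant.

\step{If $v\in V$, then $\cL_vq=0$ and $Av\in V$.}
The entries $f_i=\cL_fx_i$ of $f$ lie in $W$. Thus $\cL_vf$ is constant, and
equals its value $Av$ at the origin. By~\eqref{eq:f}, this means that
$\cL_vq=0$. For $\psi\in W$ we have $\cL_f\cL_v\psi=0$,
so~\eqref{eq:product} becomes
$$
\cL_v(\cL_f\psi)=\cL_{Av}\psi .
$$
The left-hand side is constant because $\cL_f\psi\in W$. Hence $Av\in V$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:canon}]
Choose linear coordinates $x'=Px=(x_1',x_2')$ in which $V=\{x_2'=0\}$. Since
$AV\subseteq V$, the matrix $PAP^{-1}$ is block upper triangular. Since $B$ and
$\bar G$ lie in $V$, the terms $Bu$ and $\bar Gq$ enter only the equation for
$x_1'$. Since $\cL_vq=0$ for $v\in V$, the polynomial $q$ depends only on $x_2'$.
This is~\eqref{eq:canon}.
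\end{proof}

\begin{remark}
The last step in~\cite{canonical} is written with the subspace
$\{v:\cL_vq=0\}$ in the role of $V$. That subspace need not be $A$-invariant:
in~\eqref{eq:ex} it is spanned by the basis vectors $e_1$ and $e_3$, and
$Ae_3=e_2$. The argument there is repaired by using the span of the vectors
$A^jB$ and $A^j\bar G$ instead. For~\eqref{eq:ex}, the subspace~\eqref{eq:V} is
$\R e_1$.
\end{remark}

\subsection{Complement: proof of Theorem~\ref{th:unbalanced}}

Balance was used only to show that $\bar G\in V$. Without it, the
subspace~\eqref{eq:V} still contains $B$, is $A$-invariant, and satisfies
$\cL_vq=0$ for $v\in V$. Let $U:=\Span\{A^j\bar G:j\geq0\}$. It suffices to prove
that
\begin{equation}\label{eq:goal}
\cL_vq=0\quad\text{for all }v\in U,
\end{equation}
since $U+V$ then has all the properties in Proposition~\ref{prop:V}, and the same
choice of coordinates applies.

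The argument is suggested by the classical fact that a monic scalar linear
differential equation with entire coefficients, all of whose solutions have
exponential type, has constant coefficients (see~\cite{laine} for this theory).
We do not use that fact, and work instead with the division of differential
operators, as in~\cite{ore}.

\step{Step 1: the flow is polynomial in the initial state.}
The polynomials in $W$ form a finite-dimensional space invariant under $\cL_f$.
List a basis of it, beginning with $x_1,\ldots,x_n$, in a column $\Psi$. Then
$\cL_f\Psi=K\Psi$ for a constant matrix $K$. The flow $\phi_t(x)$ of $f$
therefore consists of the first $n$ entries of $e^{tK}\Psi(x)$, and exists for
all $t\in\R$. Its entries lie in $\cO[x]$, the polynomials in $x$ over the ring
$\cO$ of real analytic functions of $t\in\R$. If $\chi$ is the characteristic
polynomial of $K$, the Cayley--Hamilton theorem gives
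$\chi(\partial_t)\phi_t(x)=0$.

\step{Step 2: a scalar form of the variational equation.}
Let $r=\dim U$, so that $\bar G,\ldots,A^{r-1}\bar G$ is a basis of $U$. Choose a
row vector $h$ with $hA^j\bar G=0$ for $0\leq j<r-1$ and $hA^{r-1}\bar G=1$. The
matrix $(hA^{i+j}\bar G)_{0\leq i,j<r}$ has ones on its antidiagonal and zeros
above it, so $h,hA,\ldots,hA^{r-1}$ are linear coordinates on $U$. We can thus
define $a_j\in\cO[x]$ by
\begin{equation}\label{eq:aj}
hA^rv+\frac{\partial q}{\partial x}(\phi_t(x))\,v
=\sum_{j=0}^{r-1}a_j(t,x)\,hA^jv\quad\text{for all }v\in U,
\end{equation}
and we set $L:=\partial_t^r-\sum_{j<r}a_j\partial_t^j$. For fixed $x$, the
variational equation
$$
\dot\xi=A\xi+\bar G\,\frac{\partial q}{\partial x}(\phi_t(x))\,\xi
$$
restricts to a linear equation on $U$. Let $\xi$ be a solution in $U$, and put
$y=h\xi$. By the choice of $h$, we have $y^{(j)}=hA^j\xi$ for $j<r$. One more
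differentiation and~\eqref{eq:aj} give $Ly=0$. Moreover,
$\xi(t)=\frac{\partial\phi_t}{\partial x}(x)\xi(0)$, so $\chi(\partial_t)y=0$ by
Step~1.

\step{Step 3: the operator $L$ does not depend on $x$.}
Since $L$ is monic, long division gives $\chi(\partial_t)=QL+R$, where $Q$ and
$R$ are differential operators in $t$ with coefficients in $\cO[x]$, and $R$ has
order less than $r$. Every $y$ of Step~2 satisfies $Ry=0$. At any given time,
$\xi$ can be prescribed freely in $U$, so $(y,\ldots,y^{(r-1)})$ can be
prescribed freely in $\R^r$. Hence $R=0$ and
$$
\chi(\partial_t)=QL.
$$
Read this as an identity between polynomials in $x$ with coefficients in the
ring of operators $\cO[\partial_t]$; the variables $x_i$ commute with these
coefficients. This ring has no zero divisors, because $\cO$ has none and leading
coefficients multiply under composition. Degrees in $x$ therefore add. The
left-hand side is nonzero and has degree zero in $x$, so $L$ has degree zero in
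$x$ as well.

Setting $t=0$ in~\eqref{eq:aj}, we find that $\cL_vq$ is constant for $v\in U$.
The constant is zero because $q$ has no linear term. This
proves~\eqref{eq:goal} and Theorem~\ref{th:unbalanced}.\qed

\section{Summary and outlook}

The canonical form of~\cite{canonical} comes from the single
subspace~\eqref{eq:V}. Its invariance follows from the product rule, and balance
serves only to place $\bar G$ in it. Theorem~\ref{th:unbalanced} shows that, for
polynomial systems with one visible observable, balance can be dispensed with at
the price of a longer proof. Neither of these two remaining restrictions can be
dropped, as the following examples with $g=0$ show.

First, let $w(x)$ be the real solution of $w+w^3=x$, and let $p=w^3$. The equation
$\dot w=-w$ is equivalent to $\dot x=-x-2p(x)$, and it gives $\dot p=-3p$. This
real analytic scalar system is super-linearized with one observable and is not
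linear, whereas~\eqref{eq:canon} is affine when $n=1$.

Second, consider
$$
\dot x_1=x_2^2+x_3^4,\qquad \dot x_2=x_3^2,\qquad \dot x_3=0.
$$
With $p_1=x_2^2+x_3^4$, $p_2=p_1+x_3^2$, $p_3=x_2x_3^2$ and $p_4=x_3^4$, we get
$$
\dot x_1=p_1,\quad \dot x_2=p_2-p_1,\quad \dot p_1=\dot p_2=2p_3,\quad
\dot p_3=p_4,\quad \dot x_3=\dot p_4=0.
$$
This super-linearization is balanced and has two visible observables.
In~\eqref{eq:canon}, the Jacobian of the nonlinear part has square zero, and
linear changes of variables preserve this property. Here its square has the
nonzero entry $4x_2x_3$. An extension to several visible observables, as
anticipated in~\cite{canonical}, must therefore allow a more general form
than~\eqref{eq:canon}. We leave the determination of that form open.

\end{document}
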